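\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Qcal}{\mathcal{Q}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fast Nonlinear Two-Time-Scale Stochastic Approximation:\\ A Short Proof via One Symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Doan's theorem that two-time-scale stochastic approximation with averaged operator samples has mean-squared error $\Ocal(1/k)$ for strongly monotone Lipschitz operators. The idea is to follow the norms of the errors instead of their squares. By the triangle inequality, a noise-free step acts on three such norms through a symmetric $3\times3$ comparison matrix, and the step-size conditions make this matrix a contraction. The noise then adds exactly its variance. We recover the theorem with its original Lyapunov function, step-size conditions and contraction factor, and with half of its noise term.
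\end{abstract}

\section{Introduction}
We consider two nonlinear operators $F,G:\R^d\times\R^d\to\R^d$ and the problem of computing a pair $(x^\star,y^\star)$ with
\begin{equation}\label{prob}
F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0,
\end{equation}
when every evaluation of $F$ and $G$ is corrupted by noise. The classic method for this task is two-time-scale stochastic approximation (SA) \cite{Borkar},
\begin{equation}\label{classic}
x_{k+1}=x_k-\alpha_k\big(F(x_k,y_k)+\xi_k\big),\qquad
y_{k+1}=y_k-\beta_k\big(G(x_k,y_k)+\psi_k\big),
\end{equation}
where $\xi_k,\psi_k$ are the noise terms and $\beta_k$ is much smaller than $\alpha_k$. For strongly monotone Lipschitz operators, an $\Ocal(1/k^{2/3})$ mean-squared error bound was obtained in \cite{Doan23}. Doan \cite{Doan24} then showed that averaging the samples before using them gives the rate $\Ocal(1/k)$.

The proof in \cite{Doan24} rests on five lemmas. It expands four squared errors and splits their cross terms by Young's inequality, with weights chosen term by term. Adding the results leaves four coefficients, with twenty-two terms in all, whose signs must be checked. Our purpose is to remove this computation.

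\medskip
\noindent\textbf{Main Contributions.} \textit{We prove the main theorem of \cite{Doan24}, under its own step-size conditions, from three triangle inequalities and a bound on the norm of one symmetric $3\times3$ matrix. The coupled recursions are never expanded in squares, and no Young weights have to be tuned. The proof also explains the conditions on the step-size ratios: they make the coupling between any two errors small compared with the geometric mean of their contraction rates.}

\subsection{Prior Works}
\noindent\textbf{Two-Time-Scale SA.} Zeng and Doan extended the method of \cite{Doan24} to optimization problems \cite{ZD1}, and to many time scales with Markov noise \cite{ZD2}, again by adding recursions for squared errors. For the classic method \eqref{classic}, the rate $\Ocal(1/k)$ was obtained under extra smoothness in \cite{ShenChen,Han}. Without that smoothness, Huang et al.\ \cite{Huang} obtained it up to a logarithm for a fixed horizon. Chandak \cite{Chandak25} obtained it for all $k$, with both step sizes of order $1/k$, and allowed multiplicative noise. His proof subtracts an averaged noise sequence, a device from \cite{Bravo}, and then combines two recursions for squared errors with a separate bound on that sequence. Remark \ref{rem:classic} relates his argument to ours. The same device gives an elementary analysis of single-time-scale SA in \cite{Chandak26}, where a triangle inequality is applied first and the result is then squared and split by Young's inequality.

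\smallskip
\noindent\textbf{Comparison Matrices.} Bounding a vector of error norms by a linear system is the classical method of vector Lyapunov functions \cite{Bellman,Siljak}. Related tools appear in the contraction analysis of singularly perturbed systems \cite{Cothren}. In distributed optimization, gradient tracking is analyzed through the spectral radius of a $3\times3$ matrix \cite{QuLi,PuNedic}. We borrow this method. Our observation is that here the matrix can be enlarged to a \emph{symmetric} one without strengthening the conditions of \cite{Doan24}. Its Euclidean norm is then given by its quadratic form. This yields a contraction at every step in one fixed norm, the same norm in which the noise is orthogonal to the past.

\subsection{Motivating Applications}
Problem \eqref{prob} arises in gradient temporal difference learning, actor-critic methods and minimax optimization; see \cite{Doan24,ZD1}. In each case $x$ solves an inner problem parametrized by $y$. The inner solution may fail to be differentiable in $y$, which is the reason for assuming only Lipschitz continuity.

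\section{Fast Two-Time-Scale Stochastic Approximation}
The method of \cite{Doan24} keeps running averages $f_k,g_k$ of the samples and moves the iterates along them:
\begin{equation}\label{alg}
\begin{aligned}
f_{k+1}&=(1-\lambda_k)f_k+\lambda_k\big(F(x_k,y_k)+\xi_k\big),&\qquad x_{k+1}&=x_k-\alpha_kf_k,\\
g_{k+1}&=(1-\lambda_k)g_k+\lambda_k\big(G(x_k,y_k)+\psi_k\big),& y_{k+1}&=y_k-\beta_kg_k.
\end{aligned}
\end{equation}
The two averages share one step size $\lambda_k$, as they do in \cite[Theorem 1]{Doan24}. Note that $x_{k+1}$ and $y_{k+1}$ do not depend on the new noise $(\xi_k,\psi_k)$.

\subsection{Notation and Main Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces. Inequalities between vectors are entrywise. We fix a solution $(x^\star,y^\star)$ of \eqref{prob} and let $W=(F,G)$, with values in $\R^{2d}$. The following assumptions are in force throughout. The first two are those of \cite{Doan24}.

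\begin{assump}\label{as:lip}
There are a map $H:\R^d\to\R^d$ with $F(H(y),y)=0$ for all $y$, and a constant $L>0$, such that for all $x,x',y,y'$,
\begin{align*}
\|H(y)-H(y')\|&\le L\|y-y'\|,\\
\|F(x,y)-F(x',y')\|&\le L\big(\|x-x'\|+\|y-y'\|\big),\\
\|G(x,y)-G(x',y')\|&\le L\big(\|x-x'\|+\|y-y'\|\big).
\end{align*}
\end{assump}

\begin{assump}\label{as:mon}
There are constants $0<\mu_G\le\mu_F$ such that for all $x,x',y$,
\[
\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu_F\|x-x'\|^2,\qquad
\langle y-y^\star,G(H(y),y)\rangle\ge\mu_G\|y-y^\star\|^2 .
\]
\end{assump}

These imply $\mu_F\le L$ and $x^\star=H(y^\star)$, so $G(H(y^\star),y^\star)=0$. For $k\ge-1$, let $\Qcal_k$ be the $\sigma$-field generated by $x_0,y_0,f_0,g_0$ and by $\xi_j,\psi_j$ for $j\le k$. Our noise model includes the independent noise of \cite{Doan24}.

\begin{assump}\label{as:noise}
For all $k\ge0$, we have $\E[\xi_k\mid\Qcal_{k-1}]=\E[\psi_k\mid\Qcal_{k-1}]=0$, $\E\|\xi_k\|^2\le\Gamma_{11}$ and $\E\|\psi_k\|^2\le\Gamma_{22}$.
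\end{assump}

\section{Main Results}
We use the residuals and the Lyapunov function of \cite{Doan24}, with the two estimation errors stacked into one vector:
\[
\Delta_k=(f_k,g_k)-W(x_k,y_k),\qquad \hat x_k=x_k-H(y_k),\qquad \hat y_k=y_k-y^\star,
\]
\[
V_k=\|\Delta_k\|^2+\|\hat x_k\|^2+\|\hat y_k\|^2 .
\]
The step sizes may be any positive deterministic sequences satisfying the conditions of \cite[Theorem 1]{Doan24}:
\begin{equation}\label{steps}
\begin{gathered}
\lambda_k\le\frac14,\qquad
\frac{\beta_k}{\alpha_k}\le c_1:=\frac{\mu_F\mu_G}{32L^2(1+L)^4},\\
\alpha_k\le c_2:=\min\Big\{\frac{\mu_F}{32L^2(1+L)^2},\ \frac{\mu_G}{L^4(1+L)^2}\Big\},\\
\frac{\alpha_k}{\lambda_k}\le c_3:=\min\Big\{\frac1{24L},\ \frac{\mu_G}{144(1+\mu_G)},\ \frac{\mu_G}{192L^4(1+L)^2}\Big\}.
\end{gathered}
\end{equation}
Since $\mu_G\le\mu_F\le L$, these conditions give
\begin{equation}\label{order}
(1+L)\beta_k\le\frac{\alpha_k}{32},\qquad \mu_G\beta_k\le\mu_F\alpha_k\le\lambda_k\le\frac14 .
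\end{equation}

\subsection{Preliminaries}
We first separate the new noise from the rest of the step. By \eqref{alg},
\begin{equation}\label{split}
\Delta_{k+1}=\bar\Delta_{k+1}+\lambda_k(\xi_k,\psi_k),\qquad
\bar\Delta_{k+1}:=(1-\lambda_k)\Delta_k+W(x_k,y_k)-W(x_{k+1},y_{k+1}).
\end{equation}
The error norms before and after the noise-free part of the step form the vectors
\[
r_k=\big(\|\Delta_k\|,\|\hat x_k\|,\|\hat y_k\|\big)^T,\qquad
\bar r_{k+1}=\big(\|\bar\Delta_{k+1}\|,\|\hat x_{k+1}\|,\|\hat y_{k+1}\|\big)^T,
\]
and $V_k=\|r_k\|^2$. Let $K=\max\{1,L^2(1+L)\}$ and
\[
M_k=\begin{pmatrix}
1-\frac{11}{12}\lambda_k&2K\alpha_k&2K\beta_k\\[3pt]
2K\alpha_k&1-\frac{11}{12}\mu_F\alpha_k&L(1+L)^2\beta_k\\[3pt]
2K\beta_k&L(1+L)^2\beta_k&1-\frac{11}{12}\mu_G\beta_k
\end{pmatrix}.
\]
Each off-diagonal entry carries the smaller of the two step sizes involved, for the following reason. A slow error disturbs a faster variable only by moving its target, which happens at the slow step size. A fast error disturbs a slower variable only through that variable's update, again at the slow step size. Little is therefore lost by taking $M_k$ symmetric.

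We need two facts about $M_k$. Both are proved in the appendix.

\begin{lem}\label{lem:compare}
Under \eqref{steps}, $\bar r_{k+1}\le M_kr_k$ on every sample path.
\end{lem}

\begin{lem}\label{lem:norm}
Under \eqref{steps}, $\|M_k\|^2\le1-\mu_G\beta_k$.
\end{lem}

\subsection{Finite-Time Convergence Rates}
The main theorem of \cite{Doan24} follows at once.

\begin{thm}\label{thm}
Suppose that Assumptions \ref{as:lip}--\ref{as:noise} and \eqref{steps} hold. Then the iterates of \eqref{alg} satisfy, for all $k\ge0$,
\begin{equation}\label{drift}
\E[V_{k+1}]\le(1-\mu_G\beta_k)\,\E[V_k]+\lambda_k^2\,\E\big[\|\xi_k\|^2+\|\psi_k\|^2\big].
\end{equation}
\end{thm}

\begin{proof}
The vector $\bar\Delta_{k+1}$ is $\Qcal_{k-1}$-measurable, so \eqref{split} and Assumption \ref{as:noise} give
\[
\E[V_{k+1}]=\E\|\bar r_{k+1}\|^2+\lambda_k^2\,\E\big[\|\xi_k\|^2+\|\psi_k\|^2\big].
\]
As $\bar r_{k+1}\ge0$, Lemmas \ref{lem:compare} and \ref{lem:norm} give $\|\bar r_{k+1}\|^2\le\|M_kr_k\|^2\le(1-\mu_G\beta_k)V_k$.
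\end{proof}

The rate follows by the usual telescoping argument, as in \cite{Doan24}.

\begin{lem}\label{lem:rate}
Let $(\lambda_k,\alpha_k,\beta_k)=(C_\lambda,C_\alpha,C_\beta)/(k+h+1)$ satisfy \eqref{steps}, with $C_\beta=2/\mu_G$ and $h>0$. For example, take $C_\alpha=C_\beta/c_1$, $C_\lambda\ge C_\alpha/c_3$ and $h\ge\max\{4C_\lambda,C_\alpha/c_2\}$. Then
\begin{equation}\label{rate}
\E[V_{k+1}]\le\frac{h^2\,\E[V_0]}{(k+h+1)^2}+\frac{C_\lambda^2(\Gamma_{11}+\Gamma_{22})}{k+h+1}.
\end{equation}
\end{lem}

\begin{proof}
Multiply \eqref{drift} by $(k+h+1)^2$ and use $(k+h+1)(k+h-1)\le(k+h)^2$ to get
\[
(k+h+1)^2\,\E[V_{k+1}]\le(k+h)^2\,\E[V_k]+C_\lambda^2(\Gamma_{11}+\Gamma_{22}).
\]
Iterating this from $0$ to $k$ and dividing by $(k+h+1)^2$ gives \eqref{rate}.
\end{proof}

Since $\|x_k-x^\star\|\le\|\hat x_k\|+L\|\hat y_k\|$, we conclude that, whenever $\E[V_0]<\infty$,
\[
\E\big[\|x_k-x^\star\|^2+\|y_k-y^\star\|^2\big]\le(2+L^2)\,\E[V_k]=\Ocal(1/k).
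\]

\begin{remark}
Theorem 1 of \cite{Doan24} is \eqref{drift} with $2\lambda_k^2$ in place of $\lambda_k^2$ (there $\|\xi_k\|^2$ is misprinted as $\|\epsilon_k\|$). The coefficient $\lambda_k^2$ is best possible, since \eqref{drift} is an equality when $V_k=0$. The bound \eqref{rate} is the one stated in \cite[Lemma 6]{Doan24}. Its derivation there omits the factor $2$, which Theorem \ref{thm} justifies.

The constants listed in that lemma must be read together with the theorem's hypothesis $\lambda_k\le1/4$, which they do not imply. For instance, take $d=1$, $F(x,y)=x$, $G(x,y)=y$, $L=\mu_F=\mu_G=1$ and no noise. The listed constants allow $C_\alpha=1024$, $C_\lambda=768C_\alpha$ and $h=128C_\alpha$, so that $\lambda_0\approx6$. Starting from $f_0=1$ and $x_0=y_0=g_0=0$ then gives $V_0=1$ and $V_1>24$, and \eqref{rate} fails.
\end{remark}

\begin{remark}\label{rem:classic}
Combined with the averaged-noise substitution of \cite{Bravo,Chandak25}, the same matrix gives Chandak's $\Ocal(1/k)$ rate for the classic method under Assumption \ref{as:noise}. Let $x_k,y_k$ follow \eqref{classic}, with the step sizes of Lemma \ref{lem:rate}. Define $U_k=(u_k,v_k)$ by $U_0=0$ and $U_{k+1}=(1-\lambda_k)U_k+\lambda_k(\xi_k,\psi_k)$, and put
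\[
x_k'=x_k+\tfrac{C_\alpha}{C_\lambda}u_k,\qquad y_k'=y_k+\tfrac{C_\beta}{C_\lambda}v_k,\qquad (f_k,g_k)=W(x_k,y_k)+U_k .
\]
Then $x'_{k+1}=x'_k-\alpha_kf_k$ and $y'_{k+1}=y'_k-\beta_kg_k$. Also $\|(f_k,g_k)-W(x'_k,y'_k)\|\le2\|U_k\|$, because $C_\beta\le C_\alpha\le C_\lambda/(24L)$. Form $r_k$ and $\bar r_{k+1}$ from the primed iterates, with first entries $2\|U_k\|$ and $2(1-\lambda_k)\|U_k\|$. The first row of Lemma \ref{lem:compare} is now immediate, and the proof of the other two is unchanged. Hence $\|r_k\|^2$ satisfies \eqref{drift} and \eqref{rate} with four times the noise term. Since $\|(x_k,y_k)-(x_k',y_k')\|\le\|U_k\|$, the rate passes to $(x_k,y_k)$.
\end{remark}

\section{Concluding Remarks}
The $\Ocal(1/k)$ rate of \eqref{alg} comes from two facts: the noise-free step shrinks the vector of error norms, and the noise enters the residuals only additively. The first fact is deterministic and reduces to a bound on one symmetric matrix. It would be natural to try the same reduction on the multi-time-scale method with Markov noise in \cite{ZD2}.

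\section{Appendix}
We fix $k$ and drop it from the notation. The three contraction rates are denoted by $(\rho_1,\rho_2,\rho_3)=(\lambda,\mu_F\alpha,\mu_G\beta)$. By \eqref{order}, $\rho_3\le\rho_2\le\rho_1\le1/4$.

\subsection{Proof of Lemma \ref{lem:compare}}
Write $r=(a,p,q)^T$. Assumption \ref{as:lip} gives
\[
\|F(x,y)\|\le Lp,\qquad \|G(H(y),y)\|\le L(1+L)q,\qquad \|g-G(H(y),y)\|\le a+Lp,
\]
and therefore $\|f\|\le a+Lp$ and $\|g\|\le a+Lp+L(1+L)q$.

We use the standard estimate for one strongly monotone step. If $\langle u,v\rangle\ge\mu\|u\|^2$, $\|v\|\le\ell\|u\|$ and $0\le\ell^2t\le\mu/32$, then
\[
\|u-tv\|^2\le(1-2\mu t+\ell^2t^2)\|u\|^2\le\big(1-\tfrac{63}{64}\mu t\big)^2\|u\|^2 .
\]
The conditions $\alpha\le c_2$ and $\beta\le c_1\alpha$ give
\begin{equation}\label{small}
L^2\alpha\le\frac{\mu_F}{32},\qquad
L^2(1+L)^2\beta\le\frac{\mu_G\rho_2}{32(1+L)^2}\le\frac{\min\{\mu_G,\rho_2\}}{32}.
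\end{equation}
By Assumption \ref{as:mon}, the estimate thus applies to both iterates:
\[
\|\hat x-\alpha F(x,y)\|\le\big(1-\tfrac{63}{64}\rho_2\big)p,\qquad
\|\hat y-\beta G(H(y),y)\|\le\big(1-\tfrac{63}{64}\rho_3\big)q .
\]
Now apply the triangle inequality to the identities
\begin{align*}
\bar\Delta_{k+1}&=(1-\lambda)\Delta+\big[W(x,y)-W(x-\alpha f,y-\beta g)\big],\\
\hat x_{k+1}&=\big[\hat x-\alpha F(x,y)\big]-\alpha\big[f-F(x,y)\big]+\big[H(y)-H(y-\beta g)\big],\\
\hat y_{k+1}&=\big[\hat y-\beta G(H(y),y)\big]-\beta\big[g-G(H(y),y)\big].
\end{align*}
The increments of $W$ and $H$ have norms at most $\sqrt2L(\alpha\|f\|+\beta\|g\|)$ and $L\beta\|g\|$, so
\[
\bar r_{k+1}\le
\begin{pmatrix}
1-\rho_1+\sqrt2L(\alpha+\beta)&\sqrt2L^2(\alpha+\beta)&\sqrt2L^2(1+L)\beta\\[3pt]
\alpha+L\beta&1-\frac{63}{64}\rho_2+L^2\beta&L^2(1+L)\beta\\[3pt]
\beta&L\beta&1-\frac{63}{64}\rho_3
\end{pmatrix}
\begin{pmatrix}a\\[3pt]p\\[3pt]q\end{pmatrix}.
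\]
This matrix is entrywise at most $M$. Off the diagonal, use the definition of $K$ and note that $\sqrt2(\alpha+\beta)$ and $\alpha+L\beta$ are at most $2\alpha$ by \eqref{order}. On the diagonal, use $2L\alpha\le\rho_1/12$ from \eqref{steps} and $L^2\beta\le\rho_2/32$ from \eqref{small}. \qed

\subsection{Proof of Lemma \ref{lem:norm}}
The last two terms in $c_3$ give $144K^2\alpha\le\mu_G\lambda$. Together with $\beta\le c_1\alpha\le\alpha$, this yields
\[
M_{12}^2=4K^2\alpha^2\le\frac{\rho_1\rho_2}{36},\qquad
M_{13}^2\le4K^2\alpha\beta\le\frac{\rho_1\rho_3}{36},\qquad
M_{23}^2=L^2(1+L)^4\beta^2\le\frac{\rho_2\rho_3}{32}.
\]
Hence $2M_{ij}|v_iv_j|\le(\rho_iv_i^2+\rho_jv_j^2)/\sqrt{32}$ for $i\ne j$ and $v\in\R^3$. The entries of $M$ are nonnegative, so for every unit vector $v$,
\[
|v^TMv|\le\sum_{i,j}M_{ij}|v_iv_j|\le1-\Big(\frac{11}{12}-\frac2{\sqrt{32}}\Big)\sum_i\rho_iv_i^2\le1-\frac59\rho_3 .
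\]
Since $M$ is symmetric, $\|M\|=\max_{\|v\|=1}|v^TMv|$. Therefore $\|M\|^2\le(1-\frac59\rho_3)^2\le1-\rho_3$, where the last step holds because $\rho_3\le1/4<9/25$. \qed

\end{document}
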